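\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consensus of switched multi-agent systems with independently switching undirected links: the worst-case sampling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single integrators on a time-varying undirected network in which each link switches on its own among three modes: continuous-time, sampled and held for a time $h$, and off. Let $\Lambda_d$ and $\Lambda_c$ bound the largest Laplacian eigenvalues of the sampled and of the continuous-time links while some hold is active. If $h\Lambda_d(1+h\Lambda_c/6)<2$, all states converge, and consensus is reached from every initial time if and only if the links of infinite accumulated weight form a connected graph. If $h\Lambda_d(1+h\Lambda_c/6)>2$, some finite, periodically switched and always connected network diverges. In terms of a single bound $\Lambda$ for the whole Laplacian, $h\Lambda<8\sqrt{39}-48=1.9599\ldots$ suffices. The classical condition $h\Lambda<2$ suffices when the holds share a clock, but not in general.
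\end{abstract}

\section{Introduction}

Agreement through local interaction is a basic task in formation control, sensor fusion and distributed computation. In such applications, information reaches an agent sometimes as a continuous measurement and sometimes as a sample that is held for a while. One then needs to know how large the sampling period may be.

Zheng, Ma and Wang \cite{ZMW} introduced a multi-agent system that switches between a continuous-time (CT) and a discrete-time (DT) subsystem. For finitely many undirected graphs, each of them connected, they proved consensus under arbitrary switching when $h\lambda_n<2$ for every graph. They also treated a fixed directed graph. Containment, finite-time and resilient versions followed \cite{ZZW,LZ,Sh}. In this model the whole network changes mode at once. CT and DT agents coexist in the hybrid systems of \cite{Hyb}, where the types and the underlying graph are fixed, the clock is common, and $h$ is small enough to make the update matrices stochastic. Links with their own sampling times were considered by Xiao, Meng and Chen \cite{XMC}, who designed event rules for jointly connected networks, and by Xiao, Shi and Ren \cite{XSR}, who gave sufficient bounds on sampling periods and delays. As for connectivity, Hendrickx and Tsitsiklis \cite{HT} showed that the limits of a cut-balanced CT system are governed by the links of infinite accumulated weight. There are DT counterparts for balanced stochastic matrices with diagonal bounded below \cite{TN}. Negative diagonal entries are covered by the theory of paracontractions when the matrices come from a finite family \cite{EKN,XBL}.

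These results do not determine the admissible sampling periods when every link chooses its own mode and its own sampling instants while the topology changes. We address this problem for undirected networks and holds of a common length $h$. Firstly, we prove that all states converge if
\begin{equation}\label{main}
h\Lambda_d\Big(1+\frac{h\Lambda_c}{6}\Big)<2,
\end{equation}
where $\Lambda_d$ and $\Lambda_c$ bound the Laplacians of the sampled and of the CT links while a hold is active. Under \eqref{main} we give a necessary and sufficient graph condition for consensus from every initial time, and an explicit rate for uniformly jointly connected networks. The case $\Lambda_c=0$ already contains Theorems 1 and 3 of \cite{ZMW}. Secondly, we show that \eqref{main} is the exact threshold over networks of all sizes: whenever its left side exceeds $2$, some network diverges. Thirdly, we consider a single bound $\Lambda$ on the whole Laplacian, as in \cite{ZMW}. The condition $h\Lambda<2$ is then no longer sufficient, but it becomes so when $2$ is replaced by $8\sqrt{39}-48$.

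Our Lyapunov functional has terms that vanish at both ends of a hold. This device comes from the sampled-data analyses of Fridman \cite{F} and Seuret \cite{Se}. The rate estimate adapts the use of gaps between sorted states by Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT}.

Section 2 describes the model, Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

Throughout, $\one$ is the all-ones vector, $\one_S$ is the indicator vector of a set $S$, and $e_i$ is the $i$th unit vector. The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The largest eigenvalue of a symmetric matrix $A$ is $\lambda_n(A)$. Relations involving time derivatives hold almost everywhere.

\section{Preliminaries}

\subsection{Graph theory}

An undirected graph $\GG$ on $n\ge2$ agents has weights $a_{ij}=a_{ji}\ge0$. Its links are the pairs of positive weight. Its Laplacian is $\LL=BB^T$, where $B$ has one column $\sqrt{a_{ij}}(e_i-e_j)$ for each link. Hence
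\begin{equation}\label{basic}
x^T\LL x=\sum_{i<j}a_{ij}(x_i-x_j)^2,\qquad \|By\|^2\le\lambda_n(\LL)\|y\|^2 .
\end{equation}
Deleting links or lowering weights does not increase $\lambda_n$. For a disjoint union of graphs, $\lambda_n$ is the maximum over the parts.

\subsection{System model}

Fix $h>0$. A \emph{schedule} puts each pair $\{i,j\}$, at each time $t\ge0$, in exactly one of the following modes.
\begin{itemize}
\item \emph{Off:} $a_{ij}(t)=0$.
\item \emph{CT:} the link has a weight $a_{ij}(t)>0$, and $\tau_{ij}(t)=t$.
\item \emph{DT:} $t$ lies in a \emph{hold} $[s,s+h)$ of this link, with $s\ge0$. On the hold, $a_{ij}(t)$ is a positive constant and $\tau_{ij}(t)=s$.
\end{itemize}
The weights are locally integrable, and the holds of one link are disjoint. Holds of different links need not be aligned. The agents obey
\begin{equation}\label{sys}
\dot x_i(t)=\sum_{j:\,a_{ij}(t)>0}a_{ij}(t)\big(x_j(\tau_{ij}(t))-x_i(\tau_{ij}(t))\big),\qquad i=1,\dots,n .
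\end{equation}
Only finitely many holds start in a bounded interval, so \eqref{sys} has a unique locally absolutely continuous solution. The average $\bar x$ of the states is constant.

Let $\LL_c(t)$ and $\LL_d(t)$ be the Laplacians of the CT and DT links, and let $\LL(t)=\LL_c(t)+\LL_d(t)$. We write $\Lambda_d>0$, $\Lambda_c\ge0$ and $\Lambda>0$ for constants such that
\[
\lambda_n(\LL_d(t))\le\Lambda_d,\quad \lambda_n(\LL_c(t))\le\Lambda_c,\quad \lambda_n(\LL(t))\le\Lambda
\quad\text{whenever some hold is active.}
\]
No bound is imposed at other times. The \emph{persistent graph} $\GG_\infty$ consists of the pairs with $\int_0^\infty a_{ij}(t)\,dt=\infty$.

If all links of a graph start a hold at time $s$ and no other link acts, then $x(s+h)=(I-h\LL)x(s)$. This is one DT step of \cite{ZMW}, which here occupies $h$ units of time. The undirected system of \cite{ZMW} is therefore a special case of \eqref{sys}, with $\Lambda_c=0$.

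\begin{definition}
System \eqref{sys} \emph{reaches consensus from time $t_0$} if $x(t)\to\bar x\one$ for every $x(t_0)$, where holds begun before $t_0$ are discarded.
\end{definition}

\section{Main results}

We first prove convergence under each of the following conditions.
\begin{itemize}
\item[(H1)] $h\Lambda_d(1+h\Lambda_c/6)<2$.
\item[(H2)] $h\Lambda<8\sqrt{39}-48$.
\item[(H3)] $h\Lambda<2$, and holds that overlap in time start at the same instant.
\end{itemize}
Under (H1) put $\alpha=h\Lambda_d$ and $\beta=h\Lambda_c$. Under (H2) or (H3) put $\alpha=\beta=h\Lambda$. Let $\mu=\frac12+\frac{\sqrt{39}}{12}$, so that $\mu=1+\frac1{48\mu}$ and $\frac2\mu=8\sqrt{39}-48$. Define the margin
\[
\kappa=\begin{cases}
2-\alpha/2-\sqrt{\alpha^2/4+\alpha\beta/3}&\text{under (H1)},\\
2-\mu\alpha&\text{under (H2)},\\
2-\alpha&\text{under (H3)}.
\end{cases}
\]
In each case $0<\kappa\le2-\alpha$. Also $\alpha(\alpha+\beta)\le12$; under (H1) this follows from $\alpha\beta<12-6\alpha$.

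\emph{In all lemmas and proofs we take $h=1$}, by dividing time by $h$ and multiplying the weights by $h$. If hold $k$ starts at $s_k$ on the link $\{i,j\}$ with weight $a$, let
\[
b_k=\sqrt a\,(e_i-e_j),\quad v_k=b_k^Tx(s_k),\quad p_k=v_kb_k,\quad r_k(t)=s_k+1-t .
\]
Sums over $k$ and $l$ run over the holds active at time $t$. Set
\[
w=\sum_kp_k,\quad R=\sum_kr_kp_k,\quad c=\LL_cx,\quad q_d=\sum_kv_k^2,\quad q_c=x^T\LL_cx,\quad q=q_d+q_c .
\]
Then $\dot x=-w-c$, and $-R$ is the displacement that the active holds have yet to produce. Finally, let
\[
G=\sum_{k,l}\big(\min(r_k,r_l)-r_kr_l\big)\ip{p_k}{p_l},\qquad
V_0=\|x\|^2+2\sum_kr_k\ip{p_k}{x(s_k)-x}-G .
\]

\begin{lemma}\label{Lid}
For every schedule, $G$ and $V_0$ are locally absolutely continuous, $G\ge0$, and
\begin{equation}\label{id}
\dot G=2\ip Rw-\|w\|^2,\qquad \dot V_0=\sigma:=-2q+\|w\|^2+2\ip Rc .
\end{equation}
Moreover, $V_0=\|x\|^2$ at $t=0$ and whenever no hold is active.
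\end{lemma}

\begin{proof}
Every term involving hold $k$ vanishes at its start ($r_k=1$) and at its end ($r_k=0$). This gives the continuity and the last assertion. Also
\[
G=\int_0^1\Big\|\sum_k(1_{\{z<r_k\}}-r_k)p_k\Big\|^2dz\ge0 .
\]
Since $\dot r_k=-1$, we have $\dot G=\sum_{k,l}(r_k+r_l-1)\ip{p_k}{p_l}$, which is the first identity. The first two terms of $V_0$ have derivatives $-2\ip xw-2q_c$ and $-2q_d+2\ip xw+2\ip R{w+c}$. Adding them and subtracting $\dot G$ gives $\sigma$.
\end{proof}

\begin{lemma}\label{LV}
Under {\rm(H1)}, {\rm(H2)} or {\rm(H3)}, every solution admits a locally absolutely continuous function $V$ with $V(0)=\|x(0)\|^2$ and
\begin{equation}\label{V}
\dot V\le-\kappa q,\qquad \frac\kappa2\|x\|^2\le V\le2\|x\|^2+4q .
\end{equation}
\end{lemma}

\begin{proof}
We take $V=V_0+\theta G-\sum_k\chi(r_k)v_k^2$. Here $0\le\theta\le1$, and $\chi$ is a polynomial that is nonnegative on $[0,1]$ and vanishes at $0$ and $1$. Then $V$ is locally absolutely continuous, $V(0)=\|x(0)\|^2$, and
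\[
\dot V=\sigma+\theta\dot G+\sum_k\chi'(r_k)v_k^2 .
\]
If no hold is active, $\dot V=-2q$. Assume that some hold is active, so that the spectral bounds apply.

\emph{Case (H1).} Put $\nu=2-\alpha-\kappa\ge0$, so that $3\nu(2-\kappa)=\alpha\beta$. By \eqref{basic},
\[
\|w\|^2\le\alpha q_d,\qquad \|R\|^2\le\alpha\sum_kr_k^2v_k^2,\qquad \|c\|^2\le\beta q_c .
\]
Hence $2\ip Rc\le(2-\kappa)q_c+3\nu\sum_kr_k^2v_k^2$. With $\theta=0$ and $\chi(r)=\nu(r-r^3)$ we obtain
\[
\dot V\le-2q+\alpha q_d+(2-\kappa)q_c+\nu q_d=-\kappa q .
\]

\emph{Case (H2).} Put $\theta=1/(4\mu)$, $u_k=r_k-\frac12$ and $U=\sum_ku_kp_k=R-\frac12w$. Then $\dot G=2\ip Uw$, and expanding the squares shows that
\[
\|w\|^2+2\ip Rc+\theta\dot G=\mu\|c+2\theta(w+U)\|^2-\mu\|c-2\theta U\|^2+(1-\theta)\|w\|^2 .
\]
Drop the negative term and apply \eqref{basic} to the whole graph. As $1+\theta/12=\mu$, the right side is at most
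\[
\alpha\mu q_c+\alpha\sum_k\big(\theta(1+u_k)^2+1-\theta\big)v_k^2
=\alpha\mu q+\alpha\theta\sum_k\big(2u_k+u_k^2-\tfrac1{12}\big)v_k^2 .
\]
Choose $\chi(r)=\alpha\theta(\frac14-u^2)(1+\frac u3)$ with $u=r-\frac12$. Then $\chi'(r)=-\alpha\theta(2u+u^2-\frac1{12})$, so $\dot V\le-(2-\alpha\mu)q$.

\emph{Case (H3).} All $r_k$ have one value $r$, so $R=rw$. By \eqref{basic},
\[
\|w\|^2+2\ip Rc\le\|rw+c\|^2+(1-r^2)\|w\|^2\le\alpha(r^2q_d+q_c)+\alpha(1-r^2)q_d=\alpha q .
\]
Thus $\theta=0$ and $\chi=0$ suffice.

It remains to bound $V$. In all cases $\|R\|^2\le\alpha\sum_kr_kv_k^2\le2q_d$, so
\[
V\le\|x\|^2+2q_d+2\|R\|\|x\|\le2\|x\|^2+4q .
\]
For the lower bound, fix $t$ and modify the schedule after $t$: switch off all CT links and start no new holds. This preserves the hypothesis and the value $V(t)$. At time $t+1$ no hold is active and the state is $x(t)-R(t)$. Integrating $\dot V\le-\kappa q$ for the modified schedule gives, with everything evaluated at $t$,
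\[
V\ge\|x-R\|^2+\kappa\sum_kr_kv_k^2\ge\|x-R\|^2+\frac\kappa\alpha\|R\|^2\ge\frac{\kappa}{\alpha+\kappa}\|x\|^2\ge\frac\kappa2\|x\|^2 .\qedhere
\]
\end{proof}

The dissipation $q$ involves sampled differences. The next lemma relates it to the current differences, measured by $E(t)=x(t)^T\LL(t)x(t)$.

\begin{lemma}\label{LE}
Under {\rm(H1)}, {\rm(H2)} or {\rm(H3)}, for $1\le t_1<t_2$,
\begin{equation}\label{E}
\int_{t_1}^{t_2}E\le14\int_{t_1-1}^{t_2}q .
\end{equation}
If $g$ has an $M$-Lipschitz derivative on an interval containing all states, then
\begin{equation}\label{g}
\Big|\sum_ig'(x_i)\dot x_i\Big|\le M\sqrt{qE}.
\end{equation}
\end{lemma}

\begin{proof}
During hold $k$, the Cauchy--Schwarz inequality gives
\[
(b_k^Tx(t))^2\le2v_k^2+2(t-s_k)\int_{s_k}^t(b_k^T\dot x)^2 .
\]
Integrate over the part of the hold in $[t_1,t_2]$, sum over the holds, and add the CT links. This yields
\[
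\int_{t_1}^{t_2}E\le2\int_{t_1}^{t_2}q+\int_{t_1-1}^{t_2}\dot x^T\LL_d\dot x .
\]
When $\LL_d\ne0$, we have $\dot x^T\LL_d\dot x\le\alpha(\sqrt{\alpha q_d}+\sqrt{\beta q_c})^2\le\alpha(\alpha+\beta)q\le12q$. This proves \eqref{E}.

Next, $\dot x=-By$ with $BB^T=\LL$ and $\|y\|^2=q$. Hence
\begin{equation}\label{CS}
|f^T\dot x|\le\sqrt{q\,f^T\LL f}\qquad(f\in\mathbb R^n).
\end{equation}
For $f_i=g'(x_i)$ we have $f^T\LL f\le M^2E$, and \eqref{g} follows.
\end{proof}

\begin{theorem}\label{T1}
Suppose that {\rm(H1)}, {\rm(H2)} or {\rm(H3)} holds.
\begin{itemize}
\item[(i)] Every solution of \eqref{sys} converges. Agents in the same component of $\GG_\infty$ have the same limit.
\item[(ii)] The system reaches consensus from every initial time if and only if $\GG_\infty$ is connected.
\item[(iii)] Let $T\ge h$ and $0<\delta\le1$. Suppose that $\int_t^{t+T}\sum_{i\in S,\,j\notin S}a_{ij}\ge\delta$ for all $t\ge0$ and all nonempty proper sets $S$ of agents. Then
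\[
\|x(t)-\bar x\one\|^2\le\frac2\kappa\Big(1+\frac{\kappa\delta}{100n^2}\Big)^{-\lfloor t/(T+h)\rfloor}\|x(0)-\bar x\one\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{V}, $x$ is bounded and $\int_0^\infty q\le\|x(0)\|^2/\kappa$. By \eqref{E}, $\int_1^\infty E<\infty$. Applying \eqref{g} to $g(z)=z^m$ shows that $\sum_ix_i(t)^m$ converges for $m=1,\dots,n$. These power sums determine a vector up to permutation, so $x(t)$ has finitely many limit points. The limit set of a bounded continuous curve is connected, so $x(t)$ converges. If $x_i$ and $x_j$ have different limits, then $\int_1^\infty a_{ij}(x_i-x_j)^2<\infty$ forces $\int_0^\infty a_{ij}<\infty$.

(ii) Discarding an initial part of the schedule affects neither the hypothesis nor $\GG_\infty$. Sufficiency thus follows from (i) and the invariance of $\bar x$. Conversely, let $S$ be a component of a disconnected $\GG_\infty$. Choose $t_0$ with $\int_{t_0}^\infty\one_S^T\LL\one_S<\kappa/(4n)$, and start from $x(t_0)=\one_S$. Then $\int_{t_0}^\infty q\le n/\kappa$. By \eqref{CS}, the total variation of $\one_S^Tx$ is less than $\frac12$. Consensus would require it to change by $|S|(n-|S|)/n\ge\frac12$.

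(iii) We may assume $\bar x=0$. Fix $t$, and put $t_1=t+1$, $t_2=t_1+T$ and $Q=\int_t^{t_2}q$. Since $T\ge1$, some $s\in[t_1,t_2]$ has $q(s)\le Q$. Consider the gaps between consecutive distinct entries of $x(s)$, and let $\ell_m$ be their lengths. Call a gap \emph{visited} if some agent lies in its middle half at some time in $[t_1,t_2]$.

Let $g_m$ be the $C^1$ function that vanishes outside gap $m$ and has second derivative $1,-1,-1,1$ on its four quarters. Then $g_m\ge0$, and $g_m\ge\ell_m^2/32$ on the middle half. For every choice of signs, $\sum_m\pm g_m$ has a $1$-Lipschitz derivative. So \eqref{g} and \eqref{E} give
\[
\sum_m\int_{t_1}^{t_2}\Big|\frac d{dt}\sum_ig_m(x_i)\Big|\le\int_{t_1}^{t_2}\sqrt{qE}\le4Q .
\]
Since $\sum_ig_m(x_i(s))=0$, the visited gaps satisfy $\sum\ell_m^2\le128Q$.

No agent crosses the middle half of an unvisited gap. Throughout $[t_1,t_2]$, therefore, $(x_i-x_j)^2$ is at least the sum of $\ell_m^2/4$ over the unvisited gaps that separate $i$ and $j$. Each gap defines a cut of accumulated weight at least $\delta$. By \eqref{E}, the unvisited gaps satisfy $\frac\delta4\sum\ell_m^2\le14Q$.

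Altogether $\sum_m\ell_m^2\le184Q/\delta$. Since $x(s)$ has mean zero and range $\sum_m\ell_m$,
\[
\|x(s)\|^2\le\frac n4\Big(\sum_m\ell_m\Big)^2\le\frac{46n^2Q}\delta .
\]
Now \eqref{V} yields
\[
V(t_2)\le V(s)\le\Big(\frac{92n^2}\delta+4\Big)Q\le\frac{100n^2}{\kappa\delta}\big(V(t)-V(t_2)\big).
\]
Iterate over intervals of length $T+1$ and use the lower bound in \eqref{V}.
\end{proof}

\begin{remark}
In Theorems 1 and 3 of \cite{ZMW}, (H1) holds with $\Lambda_c=0$, and the weight of every cut is bounded below at all times. Both theorems, with exponential convergence, thus follow from Theorem \ref{T1}. Theorem \ref{T1} requires no finite family of graphs, no connectivity at any instant and no lower bound on positive weights. For schedules without holds, (i) and (ii) are the symmetric case of \cite{HT}.
\end{remark}

Next we show that (H1) gives the exact threshold.

\begin{definition}
A \emph{finite schedule} is a schedule on an interval $[0,T]$, with $T$ a multiple of $h$, that has finitely many switching instants, constant weights between them, and all holds completed by time $T$. A \emph{divergent schedule} is the periodic repetition of a finite schedule such that the graph is complete at all times and $\|x(t)-\bar x\one\|$ is unbounded for some solution.
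\end{definition}

A single increase of $\|x\|$ need not be repeatable, because it changes the shape of the state. The following lemma overcomes this. We use a classical fact on majorization, due to Hardy, Littlewood and P\'olya \cite[Chapters 2 and 4]{MOA}. Suppose that $y,y'\in\mathbb R^n$ have equal sums and that $\sum_i|y_i-z|\le\sum_i|y_i'-z|$ for all real $z$. Then a permutation of $y$ is obtained from $y'$ by finitely many \emph{pair averagings}. A pair averaging keeps the sum of two entries and multiplies their difference by a factor in $[0,1]$.

Let $\mathcal C$ be one of two classes of finite schedules, on any number of agents. The first is defined by $\lambda_n(\LL_d(t))\le\alpha$ and $\lambda_n(\LL_c(t))\le\beta$ for all $t$, with given $\alpha,\beta>0$. The second is defined by $\lambda_n(\LL(t))\le2$ for all $t$. A \emph{move} $y\to y'$ is a schedule in $\mathcal C$ together with an initial state $y$ and the resulting final state $y'$.

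\begin{lemma}\label{Lamp}
Suppose that some move has $\|y'\|>\|y\|$ and some move has $\max_iy_i'>\max_iy_i$. Then there is a divergent schedule that satisfies the bounds of $\mathcal C$ strictly. If the holds of the two moves start at integer times, so do those of this schedule.
\end{lemma}

\begin{proof}
Define the \emph{profile} of a move by
\[
\psi(z)=\sum_i|y_i'-z|-\sum_i|y_i-z| .
\]
Since $y$ and $y'$ have equal sums, the continuous function $\psi$ has compact support. The formula $\int_{-K}^K|a-z|\,dz=K^2+a^2$, valid for $|a|\le K$, gives $\int\psi=\|y'\|^2-\|y\|^2$. The same schedule started from $a\one+by$, with $b\neq0$, has profile $|b|\psi((z-a)/b)$. Moves run on disjoint sets of agents, padded with idle time, form a move whose profile is the sum of their profiles.

\emph{Step 1: a move with initial entries in $[-1,1]$ and profile positive on $[-1,1]$.}
Rescale and translate the second given move so that $y\in[-1,1]^n$ and $\max_iy_i=1$. For $z=\pm1$ we have $\sum_i|y_i-z|=|\sum_i(y_i'-z)|$. Hence $\psi(-1)\ge0$, and $\psi(1)>0$ because some $y_i'$ exceeds $1$. Together with its mirror image, this gives a move with a profile $\psi_0$ such that $\psi_0(\pm1)>\epsilon$ for some $\epsilon>0$.

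Let $F=\max(\epsilon-\psi_0,0)$ on $[-1,1]$ and $F=0$ elsewhere. Then $F$ is continuous, its support is a compact subset of $(-1,1)$, and $\psi_0+F\ge\epsilon$ on $[-1,1]$. Let the first given move have initial state $y^1$ and profile $\psi_1$, so that $m_1=\int\psi_1>0$. As $b\downarrow0$,
\[
\frac1{bm_1}\int F(a)\,\psi_1\Big(\frac{z-a}b\Big)\,da=\frac1{m_1}\int F(z-bu)\,\psi_1(u)\,du\longrightarrow F(z)
\]
uniformly in $z$. Fix $b$ so small that the error is less than $\epsilon/2$ and all entries of $a\one+by^1$ lie in $[-1,1]$ for $a\in\operatorname{supp}F$. Approximate the left side uniformly by a Riemann sum, and then approximate its coefficients by nonnegative rationals. Clearing denominators gives integers $N_0>0$, $N_j\ge0$ and finitely many points $a_j\in\operatorname{supp}F$ with
\[
N_0\psi_0(z)+\sum_{j\ge1}N_j\,b\,\psi_1\Big(\frac{z-a_j}b\Big)>0\qquad(-1\le z\le1).
\]
This is the profile of a disjoint union of moves with initial entries in $[-1,1]$.

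\emph{Step 2: restoring the shape.}
Translate this move $y\to y'$ so that $y$ has mean zero. We have $y\ne0$, since the profile is not zero. The profile is positive on a compact interval $J$ that contains all $y_i$ in its interior. For some $\rho>1$, all $\rho y_i$ therefore lie in $J$ and
\[
\sum_i|\rho y_i-z|\le\sum_i|y_i'-z|
\]
for $z\in J$. For $z\notin J$ the left side equals $n|z|$, so the inequality holds there too. By the majorization fact, $A\Phi y=\rho Py$, where $\Phi$ is the transition matrix of the move, $A$ is a product of pair averagings, and $P$ is a permutation matrix. Thus $P^{-1}A\Phi$ has spectral radius greater than $1$.

This remains true if averaging factors equal to $0$ are replaced by small positive ones. Any factor in $(0,1)$ is realized by a single CT link of small weight acting for a long integer time. So $\mathcal C$ contains a schedule whose transition matrix $\Psi$ is such that $P^{-1}\Psi$ has spectral radius greater than $1$.

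\emph{Step 3: a periodic schedule.}
Let $P^m=I$ with $m\ge1$. Run successively the relabelled schedules with transition matrices $P^j\Psi P^{-j}$, $j=0,\dots,m-1$. The resulting transition matrix is $(P^{-1}\Psi)^m$. Its spectral radius exceeds $1$ and depends continuously on the weights. Multiply all weights by a factor slightly less than $1$, and then put every idle pair in CT mode with a sufficiently small weight. The bounds now hold strictly, the graph is always complete, and the spectral radius still exceeds $1$. The periodic repetition has an unbounded real solution, and the average of this solution is constant.
\end{proof}

Moves that increase $\|x\|$ are easiest to find on an infinite lattice. In a \emph{lattice schedule} the agents are labelled by a type $X$ from a finite set and an index $j\in\mathbb Z$. The schedule is finite in time as above and invariant under $j\mapsto j+1$. Each agent has finitely many links, and the CT links form a matching at every time. Between switching instants the system splits into pairs and single agents with constant inputs, so solutions exist and are unique. If $x_{X_j}(0)=\eta j+\xi_X$, the solution has the form $x_{X_j}(t)=\eta j+\xi_X(t)$.

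The quantity $\sigma$ in \eqref{id} is a sum of local terms. These are $w_i^2$ for each agent, $-2v_k^2$ for each active hold, and $2a_{ij}z(R_i-R_j-z)$ for each CT link, where $z=x_i-x_j$. For a solution as above, let $\bar\sigma$ be the sum of one term from each translation class.

\begin{lemma}\label{Llat}
If $\int_0^T\bar\sigma>0$, then for large $N$ the restriction of the lattice schedule and of its initial state to the indices $1\le j\le N$ satisfies $\|x(T)\|>\|x(0)\|$.
\end{lemma}

\begin{proof}
The indices of linked agents differ by a bounded amount. In each interval between switching instants, the effect of the boundary therefore advances by a bounded number of indices. By induction over these intervals, there is a $K$ independent of $N$ with two properties. Agents with $K<j\le N-K$ move as on the lattice, and every agent satisfies $|x_{X_j}(t)-\eta j|\le K$. The local terms depend only on current and sampled differences along links. So they are bounded independently of $N$, and all but a bounded number of them have their lattice values. Lemma \ref{Lid} gives
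\[
\|x(T)\|^2-\|x(0)\|^2=\int_0^T\sigma=N\int_0^T\bar\sigma+O(1).\qedhere
\]
\end{proof}

\begin{theorem}\label{T2}
Let $h>0$, $\Lambda_d>0$ and $\Lambda_c\ge0$ satisfy $h\Lambda_d(1+h\Lambda_c/6)>2$. Then for some $n$ there is a divergent schedule with $\lambda_n(\LL_d(t))\le\Lambda_d$ and $\lambda_n(\LL_c(t))\le\Lambda_c$ for all $t$. All its holds start at multiples of $h$.
\end{theorem}

\begin{proof}
Put $\alpha=h\Lambda_d$ and $\beta=h\Lambda_c$. If $\beta=0$, take two agents and consecutive holds of weight $\alpha/2$. Each hold multiplies their difference by $1-\alpha<-1$. For $\beta>0$ we construct the two moves required by Lemma \ref{Lamp}, both on $[0,1]$.

\emph{Increasing the norm.} Take types $X,Y$, a large integer $M$, and $\eta=1/M$. Start from $x_{X_j}=\eta j+1/\alpha$ and $x_{Y_j}=\eta j-1/\alpha$. At time $0$, start a hold of weight $\alpha/2$ on each link $\{X_j,Y_j\}$. Then $w=1$ on type $X$, $w=-1$ on type $Y$, and $R=rw$ with $r=1-t$. Each hold has $v_k^2=2/\alpha$.

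On $[m/M,(m+1)/M)$, join $X_j$ to $Y_{j+d_m}$ by a CT link of weight $\beta/2$, and let $z=x_{X_j}-x_{Y_{j+d_m}}$. Choose the integers $d_m\ne0$ successively so that $|z-r|\le1/M$ at time $m/M$. This is possible because at least two integers meet that inequality. Both link sets are matchings, so the spectral bounds hold.

Within each interval $\dot z=-2-\beta z$. Hence $z=r+O(1/M)$ uniformly on $[0,1]$, and as $M\to\infty$,
\[
\int_0^1\bar\sigma=2-\frac4\alpha+\beta\int_0^1z(2r-z)\,dt\longrightarrow2-\frac4\alpha+\frac\beta3=\frac2\alpha\Big(\alpha\Big(1+\frac\beta6\Big)-2\Big)>0 .
\]
Lemma \ref{Llat} gives the first move.

\emph{Increasing the maximum.} Take a centre with state $0$ and $2m$ leaves with state $1$. Join the centre to $m$ leaves by holds of weight $\alpha/(m+1)$, and to the others by CT links of weight $\beta/(m+1)$. These stars have largest eigenvalues $\alpha$ and $\beta$. The state $\xi$ of the centre and the common state $\zeta$ of the CT leaves satisfy
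\[
\dot\xi=\frac m{m+1}\big(\alpha+\beta(\zeta-\xi)\big),\qquad \dot\zeta=\frac\beta{m+1}(\xi-\zeta).
\]
As $m\to\infty$,
\[
\xi(1)-1\longrightarrow e^{-\beta}\Big(\alpha\frac{e^\beta-1}\beta-1\Big)\ge e^{-\beta}\big(\alpha(1+\beta/2)-1\big)>0 .
\]
A large $m$ gives the second move.
\end{proof}

\begin{remark}
For given $\Lambda_d$ and $\Lambda_c$, Theorems \ref{T1} and \ref{T2} show that the supremum of the sampling periods that guarantee convergence, for all $n$ and all schedules, is
\begin{equation}\label{hstar}
h^*=\frac4{\Lambda_d+\sqrt{\Lambda_d^2+\frac43\Lambda_d\Lambda_c}} .
\end{equation}
It tends to $0$ as $\Lambda_c\to\infty$. Thus, however fast the sampling, sufficiently strong switching CT links can destabilize some network.
\end{remark}

We now return to the condition $h\Lambda<2$ of \cite{ZMW}. By (H3), it tolerates coexisting CT and DT links when the holds are aligned. By (H1) with $\Lambda_c=0$, it tolerates unaligned holds when the two modes do not coexist. It does not tolerate both.

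\begin{theorem}\label{T3}
For every $h>0$ there is, for some $n$, a divergent schedule with $\sup_th\lambda_n(\LL(t))<2$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{Lamp} to the class $\lambda_n(\LL)\le2$. Join a centre with state $0$ to two leaves with state $1$ by holds of weight $\frac23$. This star has $\lambda_n=2$ and takes the centre to $\frac43$, so it increases the maximum. It remains to increase the norm.

\emph{The lattice schedule.} Take rising types $A,A',C$ and falling types $B^1,B^2,B^3$. Let $\epsilon=10^{-6}$ and let $T$ be a large integer. The schedule lasts until $T+1$. Holds start at times $s\in[0,T)$, with $s\in\mathbb Z$ for type $A$, $s\in\mathbb Z+\frac12$ for type $A'$, and $s\in\frac18\mathbb Z$ for type $C$. At such a time, the rising agent of index $j$ starts a hold with each of the three falling agents of index $j+8s+\Delta(s)$. Here $\Delta(s)=16$ for $s<1$ and $\Delta(s)=4$ for $s\ge1$.

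The \emph{nominal weight} of a hold is $\frac13$ for types $A,A'$ and $\frac1{24}$ for type $C$. During $[1,T)$, the nominal weights of the active holds sum to $1$ at every agent. CT links act only during $[1,T)$ and have weight $\epsilon$. They join $A_j$ to $A'_{j+1}$ in the first half of each unit interval, and $A'_j$ to $A_{j+1}$ in the second half.

\emph{An explicit solution.} Let $d=\frac14\tanh(\epsilon/2)$, and define a continuous $1$-periodic function $\xi$ by
\[
\xi(t)=\tfrac12(\tfrac14+d)(1-e^{-2\epsilon t})\quad(0\le t\le\tfrac12),\qquad \xi(t+\tfrac12)=d-\xi(t).
\]
Note that $\xi(0)=0$ and $\xi(\frac12)=d$. For $1\le t\le T$ set
\[
x_{A_j}=\tfrac j4+t+\xi(t),\quad x_{A'_j}=\tfrac j4+t+d-\xi(t),\quad x_{C_j}=\tfrac j4+t,\quad x_{B^l_j}=\tfrac j4-t .
\]
Let $z$ be the state of the end of a CT link with the higher index minus that of the other end. Then $|z-\frac14|\le d$. Moreover, $\dot\xi=\epsilon z$ in first halves and $\dot\xi=-\epsilon z$ in second halves. Hence the formulas solve \eqref{sys}, provided that every hold pushes its rising end up, and its falling end down, at a rate equal to its nominal weight.

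For $s\ge1$ the sampled difference is exactly $1$, and we give the hold its nominal weight. On $[0,1]$, define the trajectory backwards from $t=1$ using the prescribed rates. Every agent then moves in its own direction with speed at most $1$, so the differences sampled at times $s<1$ lie in $[1,4]$. Give each of these holds its nominal weight divided by its sampled difference. The trajectory is now a solution. All hold weights are at least $\frac1{96}$, and the active hold weights at an agent sum to at most $1$.

\emph{The spectral bound.} For every finitely supported vector $f$, the last property gives
\begin{equation}\label{signless}
2\|f\|^2-f^T\LL_df\ge\sum_{\text{DT links }\{u,v\}}a_{uv}(f_u+f_v)^2\ge0 .
\end{equation}
Let $t\in[1,T)$. Among the eight active starting times of type $C$, two consecutive ones have the same $\Delta$. So any two consecutive agents of type $B^1$ have a common DT neighbour. The two ends of a CT link have DT neighbours of type $B^1$ whose indices differ by at most $1+4+12=17$. The ends are therefore joined by a DT walk of even length at most $36$. Choose these walks to be translates of one another, so that together they use each link at most $36$ times.

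The difference of $f$ across a CT link is an alternating sum of the numbers $f_u+f_v$ along its walk. The Cauchy--Schwarz inequality gives
\[
f^T\LL_cf\le96\cdot36^2\,\epsilon\sum_{\text{DT links }\{u,v\}}a_{uv}(f_u+f_v)^2 .
\]
Since $96\cdot36^2\epsilon<1$, \eqref{signless} yields $f^T\LL f\le2\|f\|^2$ at all times. So every finite restriction has $\lambda_n(\LL)\le2$.

\emph{The gain.} During $[2,T)$ we have $w=\pm1$ at each of the six types, and the holds contribute $\sum v_k^2=3$ per index. These terms cancel in $\bar\sigma$. On a rising agent $w=-1$. The holds of the higher-index end of a CT link finish $\frac12$ earlier than those of the other end, so the difference of $R$ across the link is $\frac12$. Thus
\[
\bar\sigma=2\epsilon z(\tfrac12-z)\ge2\epsilon(\tfrac1{16}-d^2)>0 .
\]
On $[0,2]$ and $[T,T+1]$, $\bar\sigma$ is bounded independently of $T$. Hence $\int_0^{T+1}\bar\sigma>0$ for large $T$, and Lemma \ref{Llat} gives the required move.
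\end{proof}

Finally, consider the nonlinear protocol in which each difference $z$ in \eqref{sys} is replaced by $f(z)$. Assume that $f$ is odd and Borel measurable, and that $\gamma_1z\le f(z)\le\gamma_2z$ for $z\ge0$, where $0<\gamma_1\le\gamma_2$.

\begin{corollary}
Suppose that {\rm(H1)}, {\rm(H2)} or {\rm(H3)} holds after $\Lambda_d$, $\Lambda_c$ and $\Lambda$ are multiplied by $\gamma_2$. Then every solution of the nonlinear system on $[0,\infty)$ converges. If $\GG_\infty$ is connected, its limit is $\bar x\one$.
\end{corollary}

\begin{proof}
Along a solution, multiply each weight by $f(z)/z\in[\gamma_1,\gamma_2]$, where $z$ is the difference used by that link. Take the factor $\gamma_2$ if $z=0$. The new weights are symmetric, are constant on holds, and have the same persistent graph. The solution satisfies \eqref{sys} with these weights, so Theorem \ref{T1}(i) applies.
\end{proof}

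In the setting of Corollary 1 of \cite{ZMW}, this replaces the bound $2\gamma_1/(\gamma_2^2\Lambda)$ on $h$ by $2/(\gamma_2\Lambda)$. The choice $f(z)=\gamma_2z$ shows that the new bound is the best possible.

\section{Examples}

The numbers below are obtained directly from the formulas of Section 3.

\begin{example}
Let the links of a ring with unit weights switch arbitrarily among the three modes, so that $\Lambda=4$ is admissible. By (H2), all states converge if $h<2\sqrt{39}-12=0.4899\ldots$. If the holds share a clock, (H3) allows $h<0.5$. In both cases consensus is reached from every initial time exactly when at most one link is on for only a finite total time.
\end{example}

\begin{example}
Keep the DT links within that ring, so that $\Lambda_d=4$, and allow CT links between arbitrary pairs. Formula \eqref{hstar} becomes $h^*=1/(1+\sqrt{1+\Lambda_c/3})$. For $\Lambda_c=0$, $9$ and $24$, convergence is guaranteed for $h<\frac12$, $\frac13$ and $\frac14$, respectively. For $\Lambda_c=24$ and $h=0.3$, Theorem \ref{T2} gives a divergent network with the same spectral bounds, although $h\Lambda_d=1.2$. Its DT links need not lie in a ring.
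\end{example}

\section{Conclusions}

We have extended the undirected consensus theorems of \cite{ZMW} to networks whose links switch independently, with holds of a common length. Over networks of all sizes, the sampling threshold is given by $h\Lambda_d(1+h\Lambda_c/6)=2$. Below it, consensus from every initial time is equivalent to connectivity of the persistent graph. For a single bound on the whole Laplacian, the best constant lies in $[8\sqrt{39}-48,\,2)$. We have not determined this constant, nor the behaviour exactly at the threshold when $\Lambda_c>0$. Directed networks and holds of unequal lengths are also left open.

\begin{thebibliography}{99}
\bibitem{ZMW} Y. Zheng, J. Ma, L. Wang, Consensus of switched multi-agent systems, arXiv:1407.3335, 2014.
\bibitem{ZZW} Y. Zhu, Y. Zheng, L. Wang, Containment control of switched multi-agent systems, Int. J. Control 88 (2015) 2570--2577.
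\bibitem{LZ} X. Lin, Y. Zheng, Finite-time consensus of switched multiagent systems, IEEE Trans. Syst. Man Cybern. Syst. 47 (2017).
\bibitem{Sh} Y. Shang, Resilient consensus of switched multi-agent systems, Systems Control Lett. 122 (2018).
\bibitem{Hyb} Y. Zheng, J. Ma, L. Wang, Consensus of hybrid multi-agent systems, arXiv:1512.03189, 2015.
\bibitem{XMC} F. Xiao, X. Meng, T. Chen, Sampled-data consensus in switching networks of integrators based on edge events, Int. J. Control 88 (2015) 391--402.
\bibitem{XSR} F. Xiao, Y. Shi, W. Ren, Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays, arXiv:1710.02014, 2017.
\bibitem{HT} J. M. Hendrickx, J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Automat. Control 58 (2013); extended version arXiv:1102.2361.
\bibitem{TN} B. Touri, A. Nedi\'c, Product of random stochastic matrices, IEEE Trans. Automat. Control 59 (2014).
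\bibitem{EKN} L. Elsner, I. Koltracht, M. Neumann, On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data, Linear Algebra Appl. 130 (1990).
\bibitem{XBL} L. Xiao, S. Boyd, S. Lall, A scheme for robust distributed sensor fusion based on average consensus, Proc. IPSN, 2005.
\bibitem{F} E. Fridman, A refined input delay approach to sampled-data control, Automatica 46 (2010).
\bibitem{Se} A. Seuret, A novel stability analysis of linear systems under asynchronous samplings, Automatica 48 (2012).
\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects, IEEE Trans. Automat. Control 54 (2009).
\bibitem{MOA} A. W. Marshall, I. Olkin, B. C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.
\end{thebibliography}

\end{document}
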